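# Kernels with Zero-Bias Bandwidths at Every Point

Claude

*Autonomous unpublished manuscript*

SUMMARY: A nonnegative kernel estimator can be made exactly unbiased where the density is convex by a suitable local bandwidth, but not at the highest mode. We ask which kernels, if any, provide a zero-bias bandwidth at every point of every smooth density. Such kernels exist, and $(2-u^2)\phi(u)$ is one. We characterize them in every dimension and for every Hölder class. The least possible number of zero-bias bandwidths at a point equals an explicit count of the real zeros of $s\mapsto\int|u|^sK(u)\,du$. When the count is positive and a mild tail condition holds, the ideal balloon estimator is unbiased on the whole space, with mean integrated squared error $O(n^{-1})$. When the zeros are simple, we also find the exact order of its worst-case mean squared error over a Hölder ball, which moves continuously from the classical rate to $n^{-1}$. Some smoothness is essential: for every univariate kernel there are Hölder continuous densities whose zero-bias points have arbitrarily small probability.

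KEY WORDS: Balloon Estimator, Fractional Moments, Mellin Transform, Rule of Signs.

## 1. INTRODUCTION

For a random sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, the kernel estimator and its bias are

$$\hat f(x|h)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad b(x,h)=K_h*f(x)-f(x),\tag{1}$$

where $K_h(u)=h^{-d}K(u/h)$. Letting $h$ depend on $x$ gives the *balloon estimator* (Terrell and Scott, 1992). A root $h_0>0$ of $b(x,\cdot)$ is a *zero-bias bandwidth* at $x$. It does not involve $n$, so the mean squared error (MSE) at $h_0$ is $O(n^{-1})$.

Hazelton (1998) and Sain and Scott (2002) studied these bandwidths for nonnegative kernels, for which they exist wherever $f''(x)>0$ and at certain other points. Sain and Scott also noted that for a kernel of order $p$, with $p$th moment $\mu_p$, it suffices that $\mu_pf^{(p)}(x)>0$; see also Sain (2001, 2003). Their argument is that the bias is positive for small $h$ and tends to $-f(x)$ for large $h$. Since $f^{(p)}$ takes both signs, this condition always leaves out part of the line. For a nonnegative kernel the gap cannot be closed, because the bias at a strict global maximum is negative for every $h$.

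A second line of work obtains zero bias everywhere by restricting the density. A superkernel with a fixed bandwidth is unbiased, and attains a mean integrated squared error (MISE) of order $n^{-1}$, when the characteristic function of $f$ has bounded support (Chacón, Montanero, and Nogales, 2007). Such densities are entire functions, and the normal is not among them.

This paper asks whether the kernel can be chosen, once and for all, so that *every* smooth density has a zero-bias bandwidth at *every* point. To our knowledge the question has not been considered. Section 2 identifies exactly which kernels have this property. Section 3 gives the resulting error rates, and Section 4 shows that no kernel serves all continuous densities. An explicit family is worked out in Section 5. As in the earlier existence theory, the bandwidths are ideal ones that depend on $f$.

Throughout, a *kernel* is a continuous, radially symmetric function with $\int K=1$ such that $|u|^NK(u)$ is bounded for every $N$. It may take negative values.

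For $\beta>0$, let $\ell$ be the largest integer strictly less than $\beta$. Let $[f]_\beta$ be the largest Hölder constant, with exponent $\beta-\ell$, among the partial derivatives of order $\ell$. Write $\mathcal H(\beta,L)$ for the densities with $[f]_\beta\le L$, and $\mathcal H(\beta)$ for the union over $L>0$. The Taylor polynomial of $f\in\mathcal H(\beta,L)$ at $x$ has bounded $L_1$ norm on the unit ball about $x$. Hence $f$ and its derivatives through order $\ell$ are bounded in terms of $\beta$, $L$, and $d$. In particular, the classes $\mathcal H(\beta)$ decrease with $\beta$.

## 2. EXISTENCE OF ZERO-BIAS BANDWIDTHS AT EVERY POINT

Take $d=1$, let $f$ be the standard normal density $\phi$, and let $K(u)=(2-u^2)\phi(u)$. With $y=(1+h^2)^{-1/2}$, the bias at the mode is

$$b(0,h)=\phi(0)(1-y)(y^2+y-1),$$

which vanishes at $h_0=\{(1+\sqrt5)/2\}^{1/2}\approx1.272$. This kernel has a negative second moment, so it might seem only to exchange the roles of the concave and convex regions. In fact it covers both, because $\int|u|K(u)\,du=0$.

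For a general kernel define the Mellin transform

$$M(s)=\int|u|^sK(u)\,du.$$

It is analytic for $\operatorname{Re}s>-d$, and $M(0)=1$. The *order* $p$ of $K$ is the least positive even integer with $M(p)\ne0$, and $p=\infty$ if there is none.

**Theorem 2.1 (Existence of $h_0$ Everywhere)** *Suppose that $M(s)=0$ for some $0<s<\min(\beta,2)$. Then every $f\in\mathcal H(\beta)$ has a zero-bias bandwidth at every $x\in\mathbb R^d$.*

Proof: Let $A(r)$ be the average of $f$ over the sphere of radius $r$ about $x$. By radial symmetry,

$$b(x,h)=\int K(u)\{A(h|u|)-f(x)\}\,du.\tag{2}$$

The function $A(r)-f(x)$ is bounded and is $O(r^{\min(\beta,2)})$ near zero. Fubini's theorem and the substitution $r=h|u|$ therefore give

$$\int_0^\infty\frac{b(x,h)}{h^{s+1}}\,dh=M(s)\int_0^\infty\frac{A(r)-f(x)}{r^{s+1}}\,dr,\qquad0<s<\min(\beta,2).\tag{3}$$

When $M(s)=0$ the left side vanishes, so the continuous function $b(x,\cdot)$ has a root. ∎

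*Remark 1.* If $M(2)<0$, then $M$ has a zero in $(0,2)$. Thus every kernel with a negative second moment has zero-bias bandwidths everywhere for all densities with bounded second derivatives.

*Remark 2.* For any kernel $J$ and any $c>1$, the kernel $(c^sJ-J_c)/(c^s-1)$ has $M(s)=0$. This is the generalized jackknife of Schucany and Sommers (1977), aimed at a bias term $h^s$ that smooth densities do not have. It tends to $J$ in $L_1$ and uniformly as $c\to\infty$, so the property can be gained by an arbitrarily small change of kernel.

The full answer counts the zeros of $M$. Let $m(z)$ be the multiplicity of $z$ as a zero of $M$, with $m(z)=0$ if $M(z)\neq0$. Set

$$\nu_z=\begin{cases}\max\{m(z)-1,0\}&\text{if $z$ is an even integer or $z=\beta$,}\\ m(z)&\text{otherwise,}\end{cases}\qquad\nu(K,\beta)=\sum_{0<z\le\min(\beta,p)}\nu_z.\tag{4}$$

The simple zeros at even integers, which define the usual higher-order kernels, contribute nothing.

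**Theorem 2.2 (Number of Zero-Bias Bandwidths)** *Let $K$ be any kernel, let $\beta>0$, and put $\nu=\nu(K,\beta)$.*

*(a) For every $f\in\mathcal H(\beta)$ and every $x$, the function $b(x,\cdot)$ changes sign at least $\nu$ times on $(0,\infty)$.*

*(b) Some radially nonincreasing, compactly supported $f\in\mathcal H(\beta)$ has exactly $\nu$ zero-bias bandwidths at the origin. If $\beta\ge p$, it can be taken infinitely differentiable.*

*In particular, every density in $\mathcal H(\beta)$ has a zero-bias bandwidth at every point if and only if $\nu(K,\beta)\ge1$.*

The proof is in the Appendix.

*Remark 1.* Identity (3) is of the kind used to represent fractional derivatives (Samko, Kilbas, and Marichev, 1993). Part (a) combines it with the classical argument behind Descartes' rule of signs (Pólya and Szegő, 1976, Part V). Part (b) is an analogue of the result of Poincaré (1883) that the rule becomes exact after multiplication by a suitable polynomial.

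*Remark 2.* If the Fourier transform of $K$ never exceeds one, Fourier inversion shows that the bias at the mode of a normal density is always negative, so $\nu=0$. Cline (1988) proved that the univariate kernels admissible for fixed-bandwidth MISE have transforms in $[0,1]$. Every univariate kernel with $\nu\ge1$ is thus excluded by the fixed-bandwidth theory, which may explain why this property has been overlooked.

## 3. ERROR OF THE IDEAL BALLOON ESTIMATOR

Pointwise existence alone does not control the integrated variance, since $h_0(x)$ might be very small for some $x$. The next theorem rules this out.

**Theorem 3.3 (Global Unbiasedness)** *Let $\nu(K,\beta)\ge1$, and let $f\in\mathcal H(\beta)$ satisfy $|x|^df(x)\to0$ as $|x|\to\infty$. There are a Borel function $h_0(x)$ and a constant $C$, both independent of $n$, such that for all $x$ and $n$,*

$$E\hat f(x|h_0(x))=f(x)\qquad\text{and}\qquad\mathrm{MSE}[\hat f(x|h_0(x))]\le\frac{C}{n(1+|x|)^{2d}}.$$

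*Hence the MISE over $\mathbb R^d$ is $O(n^{-1})$.*

Proof: Since $M$ has a positive zero, $K$ has a positive value $K_+$ at some radius $r_+>0$ and a negative value $K_-$ at some radius $r_->0$. For $h=|x|/r_\pm$, bounded convergence gives

$$h^db(x,h)=EK\{(x-X_1)/h\}-h^df(x)\to K_\pm\qquad(|x|\to\infty).$$

Outside some closed ball there is therefore a zero-bias bandwidth between $|x|/r_+$ and $|x|/r_-$.

At each point of the ball, Theorem 2.2(a) provides two bandwidths whose biases have strictly opposite signs. As $b$ is jointly continuous, the same pair works in a neighborhood, and finitely many such neighborhoods cover the ball.

It follows that for some $c>0$ the closed set $\{(x,h):h\ge c(1+|x|),\ b(x,h)=0\}$ has a nonempty section at every $x$. The least element $h_0(x)$ of the section is lower semicontinuous, hence Borel. The variance is at most $n^{-1}\|K\|_\infty^2h_0(x)^{-2d}$. ∎

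The constant in Theorem 3.3 depends on $f$. To measure what holds uniformly, define

$$R_n=\sup_{f\in\mathcal H(\beta,L)}\ \sup_x\ \inf_{h>0}\ \mathrm{MSE}[\hat f(x|h)].$$

**Theorem 3.4 (Worst-Case MSE)** *Let $\beta\le p$, and assume that the zeros of $M$ in $(0,\beta]$ are simple. Let $s_0$ be the smallest zero in $(0,\beta)$ that is not an even integer, and put $s_0=\beta$ if there is none. Define*

$$q=\max\left\{0,\ \frac{d(d+2s_0-\beta)}{d+s_0}\right\}.\tag{5}$$

*There are positive constants $c$ and $C$, depending only on $K$, $d$, $\beta$, and $L$, such that for all $n$,*

$$c\,n^{-2\beta/(2\beta+q)}\le R_n\le C\,n^{-2\beta/(2\beta+q)}.$$

*When $q=0$, the upper bound is attained with zero-bias bandwidths.*

The proof is in the Appendix.

*Remark 1.* The number $q$ acts as an effective dimension. It equals $d$ when $\nu(K,\beta)=0$, is smaller as soon as $\nu(K,\beta)\ge1$, and vanishes when $\beta\ge d+2s_0$. Thus for every $\beta>d$ there is a kernel with $R_n=O(n^{-1})$: apply the jackknife of Section 2, with $s$ small, to a Gaussian-based kernel of order at least $\beta$.

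*Remark 2.* The minimax pointwise risk over $\mathcal H(\beta,L)$ has order $n^{-2\beta/(2\beta+d)}$ (Farrell, 1972; Stone, 1980). When $s_0<\beta$, no data-based bandwidth can therefore attain $R_n$ uniformly, and the shortfall is a power of $n$. Devroye and Lugosi (2000) proved a related impossibility result for nonnegative kernels and $L_1$ error.

## 4. ROUGH DENSITIES

Theorem 2.1 supplies a suitable kernel for each $\beta>0$, however small. One might hope that a single kernel handles all continuous densities, at least at almost every point. This is false.

**Theorem 4.5 (No Kernel Serves All Densities)** *Let $d=1$ and let $K$ be any kernel. There is an $\alpha>0$ such that, for every $\delta>0$, some $f\in\mathcal H(\alpha)$ supported on $[0,1]$ satisfies*

$$P_f\{b(X_1,h)<0\text{ for all }h>0\}\ge1-\delta.$$

*There is also a Borel set $E\subset[0,1]$ of positive measure whose uniform density has $b(x,h)<0$ for all $x\in E$ and all $h>0$.*

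The proof is in the Appendix. It adapts the martingale constructions of irregular doubling measures found in Kahane (1969) and Wik (1989).

## 5. AN EXAMPLE

For $d=1$ and $\lambda>0$, consider

$$K(u)=\frac{1+\lambda-u^2}{\lambda}\,\phi(u),\qquad M(s)=\left(1-\frac s\lambda\right)\int|u|^s\phi(u)\,du.$$

The normal kernel is the limit $\lambda\to\infty$, and $\lambda=2$ gives the familiar fourth-order Gaussian kernel. Table 1 applies Theorems 2.2 and 3.4 with $\beta=2$.

| $\lambda$ | Zero-bias bandwidth for all $f$ and $x$ | Order of $R_n$ |
|---|---|---|
| $\lambda\ge2$ | no | $n^{-4/5}$ |
| $1/2<\lambda<2$ | yes | $n^{-(4+4\lambda)/(3+6\lambda)}$ |
| $0<\lambda\le1/2$ | yes | $n^{-1}$ |

Table 1: The ideal balloon estimator over $\mathcal H(2,L)$.

Thus $(2-u^2)\phi(u)$ has worst-case rate $n^{-8/9}$, and $(3-2u^2)\phi(u)$ has worst-case rate $n^{-1}$, with only two derivatives assumed.

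The threshold $\lambda=2$ can be checked directly. Since $K=\phi-\phi''/\lambda$, standard normal data give

$$E\hat f(x|h)=y\,\phi(xy)\left\{1+\lambda^{-1}(1-y^2)(1-x^2y^2)\right\},\qquad y=(1+h^2)^{-1/2}.$$

At $x=0$ the zero-bias equation reduces to $y(1+y)=\lambda$, which has a root in $(0,1)$ exactly when $\lambda<2$. For $\lambda=1$, putting $v=1/(2+h_0^2)$,

$$\mathrm{MSE}[\hat f(0|h_0)]=\frac1{2\pi n}\left\{\frac{\sqrt v\,(4-4v+3v^2)}{h_0}-1\right\}\approx\frac{0.046}{n}.$$

## 6. DISCUSSION

Zero-bias bandwidths have been associated with convex regions and tails. That association comes from the kernels in common use. One vanishing fractional moment makes such bandwidths available at modes, at inflection points, and outside the support. The location of the first counted zero of $M$ then determines both the smoothness required and the worst-case error.

Two consequences follow for the study of adaptive estimators. First, the ideal local bandwidth depends on the kernel through more than its order, its leading moment, and $\int K^2$. Second, the ideal balloon estimator is an unstable benchmark for bandwidth selectors, since an arbitrarily small change of kernel can alter its rate.

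One question is left open. Theorem 2.2 gives the exact smoothness needed for existence at every point. For existence at almost every point, Theorem 4.5 shows that the threshold is positive, but we have not determined its value.

## APPENDIX

**Proof of Theorem 2.2:** If $\beta>p$, then $\nu(K,\beta)=\nu(K,p)$ and $\mathcal H(\beta)\subset\mathcal H(p)$. The density constructed below for $\beta=p$ is infinitely differentiable with compact support. We may therefore assume $\beta\le p$ in both parts.

*Part (a).* Fix $x$ and write $b(h)=b(x,h)$. Odd Taylor terms average to zero over spheres, so

$$\Big|A(r)-\sum_{0\le2j<\beta}a_jr^{2j}\Big|\le Cr^\beta\quad(r>0),\qquad a_0=f(x).\tag{6}$$

Since $M(2j)=0$ for $0<2j<\beta$, equation (2) gives

$$|b(h)|\le Ch^\beta.\tag{7}$$

The bias is also bounded. Hence $T(s)=\int_0^\infty b(h)h^{-s-1}dh$ is analytic for $0<\operatorname{Re}s<\beta$. By (3) and analytic continuation, $T=M\Phi$ in this strip, where

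$$\Phi(s)=\int_0^1\Big\{A(r)-\sum_{0\le2j<\beta}a_jr^{2j}\Big\}\frac{dr}{r^{s+1}}+\sum_{0<2j<\beta}\frac{a_j}{2j-s}+\int_1^\infty\frac{A(r)-a_0}{r^{s+1}}\,dr.\tag{8}$$

The bias is not identically zero. Otherwise, letting $h\to\infty$ would give $f(x)=0$. The right side of (3) would then be positive for small $s$, a contradiction.

The only possible poles of $\Phi$ are simple poles at even integers. Thus $T$ vanishes to order at least $\nu_z$ at each $z\in(0,\beta)$. As $s\uparrow\beta$, (6) and (8) give $\Phi^{(l)}(s)=O\{(\beta-s)^{-l-1}\}$. By Leibniz's rule, $T^{(i)}(s)=O\{(\beta-s)^{m(\beta)-1-i}\}\to0$ for $i<\nu_\beta$. With $B(t)=b(e^t)$, we conclude that

$$\lim_{\eta\downarrow0}\int B(t)\,t^ie^{-zt}e^{\eta t}\,dt=0\qquad(0<z\le\beta,\ \ 0\le i<\nu_z).\tag{9}$$

Suppose $B$ has exactly $j<\nu$ sign changes. Then there are $t_1<\dots<t_j$ such that $B(t)\prod_i(t-t_i)$ does not take both signs. Choose integers $0\le\nu'_z\le\nu_z$ with sum $j+1$. The functions $t^ie^{-zt}$, $i<\nu'_z$, span a space of dimension $j+1$, so some nonzero member $W$ vanishes at $t_1,\dots,t_j$.

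By Rolle's theorem, a nonzero member of this space has at most $j$ real zeros, counted with multiplicity. Hence $W$ changes sign exactly at the $t_i$, and we may take $BW\ge0$. Fatou's lemma and (9) give $\int BW=0$. This forces $B\equiv0$, which was excluded above.

*Part (b).* We first divide out the zeros of $M$ that are not counted in (4). We then build a profile whose local power-law exponent passes slowly, and only once, through each remaining zero.

Let $\mathcal Z$ be the set of zeros of $M$ in $(0,\beta]$ that are even integers or equal to $\beta$, each listed once. Put

$$\Lambda(s)=M(s)\Big/\prod_{z\in\mathcal Z}(1-s/z).$$

If $\beta=p$, let $\gamma=p$. Otherwise choose $\gamma>\beta$ so that $M$ has no zero in $(\beta,\gamma]$. Then $\Lambda$ is nonzero at $0$ and $\gamma$, and has exactly $\nu$ zeros between them, counted with multiplicity.

Let $k(v)=\omega_de^{dv}K(e^ve_1)$, where $e_1$ is a unit vector and $\omega_d$ is the area of the unit sphere ($\omega_1=2$). Then $M(s)=\int k(v)e^{sv}dv$, with absolute convergence for $s>-d$. For $z\in\mathcal Z$, the convolution of $k$ with the exponential density of rate $z$ is

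$$k_1(v)=z\int_{-\infty}^ve^{-z(v-y)}k(y)\,dy=-z\int_v^\infty e^{-z(v-y)}k(y)\,dy,$$

where the second equality uses $M(z)=0$. The two forms show that $\int|k_1(v)|e^{sv}dv<\infty$ for $-d<s<z$ and for $s>z$, respectively, and hence also for $s=z$. The transform of $k_1$ is $M(s)/(1-s/z)$.

Repeating this step over $\mathcal Z$ gives a function $k_*$ with

$$\Lambda(s)=\int k_*(v)e^{sv}\,dv,$$

absolutely convergent for $s>-d$. It is the convolution of $k$ with the law of $Y$, a sum of independent exponential variables with rates $z\in\mathcal Z$. If $\mathcal Z$ is empty, take $Y=0$.

Choose a smooth function $\sigma$ equal to $\gamma$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, with $\sigma'<0$ on $(-1,0)$. For $\epsilon>0$ define

$$\chi(t)=\exp\Big\{-\int_t^\infty\sigma(\epsilon y)\,dy\Big\},\qquad\psi(t)=E\chi(t+Y),\qquad F(x)=1-\psi(\log|x|),$$

with $F(0)=1$. The function $F$ is continuous, nonnegative, radially nonincreasing, supported on the unit ball, and smooth away from the origin.

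With $D=d/dt$, we have $\prod_{z\in\mathcal Z}(1-D/z)\psi=\chi$. For $t\le-1/\epsilon$, the right side is a multiple of $e^{\gamma t}$. Solving this differential equation shows that, near the origin,

$$F(x)=1-\sum_{z\in\mathcal Z}c_z|x|^z-c_\gamma|x|^\gamma.\tag{10}$$

Each exponent is an even integer or is at least $\beta$, so $[F]_\beta<\infty$. If $\beta=p$, all exponents are even integers and $F$ is infinitely differentiable.

For $h=e^t$,

$$K_h*F(0)-F(0)=-\int k(v)\psi(t+v)\,dv=-\int k_*(v)\chi(t+v)\,dv=-\chi(t)\,G_\epsilon(\epsilon t),$$

where

$$G_\epsilon(\tau)=\int k_*(v)\exp\Big\{\int_0^v\sigma(\tau+\epsilon y)\,dy\Big\}\,dv.$$

The $j$th derivative in $\tau$ of the exponential factor is bounded by $C_j(1+|v|)^j\max(1,e^{\gamma v})$. For fixed $v$ it converges, uniformly in $\tau$ as $\epsilon\to0$, to the corresponding derivative of $e^{v\sigma(\tau)}$. By dominated convergence, $G_\epsilon\to\Lambda\circ\sigma$ uniformly on $\mathbb R$, together with each derivative.

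The zeros of $\Lambda\circ\sigma$ lie in $(-1,0)$ and have multiplicities $m_i$ with sum $\nu$. Surround them by disjoint intervals on which the respective $m_i$th derivatives are bounded away from zero. Off these intervals, $\Lambda\circ\sigma$ itself is bounded away from zero.

For small $\epsilon$ the same bounds hold for $G_\epsilon$, so Rolle's theorem shows that it has at most $\nu$ zeros. The density $F/\int F$ therefore has at most $\nu$ zero-bias bandwidths at the origin. By part (a) it has exactly $\nu$. ∎

**Proof of Theorem 3.4:** Write $s=s_0$ and $q^*=d(d+2s-\beta)/(d+s)$, so that $q=\max(0,q^*)$. All constants depend only on $K$, $d$, $\beta$, and $L$.

*Upper bound.* If $s=\beta$, use (7), the variance bound $C/(nh^d)$, and $h=n^{-1/(2\beta+d)}$.

Now let $s<\beta$, and fix $f$ and $x$. By Theorem 2.2 the bias has a root. If it has one in $[1,\infty)$, the MSE there is at most $\|K\|_\infty^2/n$. Otherwise let $h_0<1$ be its largest root. Take any $\delta\in[h_0,1]$ and put

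$$H=\delta^{-(\beta-s)/(d+s)}\ge1.$$

We show that $f$ is $O(H^{-d})$ near $x$, which reduces the variance.

The bias has constant sign on $(\delta,\infty)$, and $T(s)=0$. Hence, by (7),

$$\int_0^\infty\frac{|b(h)|}{h^{s+1}}\,dh\le2\int_0^\delta\frac{|b(h)|}{h^{s+1}}\,dh\le C\delta^{\beta-s}=CH^{-d-s}.\tag{11}$$

Because $\int f=1$, we have $|b(h)+a_0|\le\|K\|_\infty h^{-d}$. Integrating against $h^{-s-1}$ over $(H,\infty)$ and using (11) gives $a_0\le CH^{-d}$. In turn, $|b(h)|\le CH^{-d}$ for $h\ge H$.

For $0<2j<\beta$, equation (8) gives $T(2j)=-M'(2j)a_j$, and $M'(2j)\ne0$ by assumption. Therefore

$$|a_j|\le C\int_0^\infty|b(h)|h^{-2j-1}\,dh.$$

If $2j<s$, split the integral at $H$. Then (11) and the bound for $h\ge H$ give $|a_j|\le CH^{-d-2j}$. If $2j>s$, split it at $\delta$. Then (7) and (11) give $|a_j|\le C\delta^{\beta-2j}$.

Since $\delta^\beta=\delta^sH^{-d-s}\le H^{-d}$, in all cases $|a_j|\delta^{2j}\le CH^{-d}$. By (6), $A(\delta r)\le CH^{-d}(1+r)^\beta$, and so

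$$\mathrm{Var}[\hat f(x|\delta)]\le\frac1{n\delta^d}\int K^2(u)A(\delta|u|)\,du\le\frac C{n(\delta H)^d}=\frac C{n\delta^{q^*}}\le\frac C{n\delta^q}.$$

If $q=0$, take $\delta=h_0$. If $q>0$, take $\delta=\max\{h_0,n^{-1/(2\beta+q)}\}$. The bias is then either zero or at most $Cn^{-\beta/(2\beta+q)}$ in absolute value, and the upper bound follows.

*Lower bound.* By the definition of $s$, we have $\nu(K,s)=0$. Let $F$ be the function from the proof of Theorem 2.2(b), with $s$ in place of $\beta$. The quantity $K_h*F(0)-F(0)$ never vanishes and tends to $-1$, so it is always negative.

We round off the singularity of $F$ and add a small peak. If $s<\beta$, let $S(x)=c_s|x|^s+c_\gamma|x|^\gamma$ with the coefficients in (10), so that $F+S$ is smooth. If $s=\beta$, let $S=0$. Let $\zeta$ be a smooth function supported on the unit ball and equal to one near the origin. Define

$$F_\eta=F+P_\eta,\qquad P_\eta(x)=\zeta(x/\eta)\{S(x)+\eta^s\}.$$

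Then $|P_\eta|\le C\eta^s$. For all small $\eta$ we have $0\le F_\eta\le2$, with $F_\eta\ge1/2$ on a fixed ball about the origin. The integral $I_\eta=\int F_\eta$ is bounded above and away from zero.

Since $P_\eta(0)=\eta^s$ and $|K_h*P_\eta(0)|\le C\eta^s(\eta/h)^d$, there is a constant $C_1$ such that

$$K_h*F_\eta(0)-F_\eta(0)\le-\eta^s/2\qquad(h\ge C_1\eta).\tag{12}$$

We also have

$$[F_\eta]_\beta\le C\eta^{s-\beta}.\tag{13}$$

For $s=\beta$ this follows by scaling. For $s<\beta$, write

$$F_\eta=(F+S)-\{1-\zeta(x/\eta)\}S+\eta^s\zeta(x/\eta),$$

and recall that $F_\eta$ vanishes outside the unit ball. Its derivatives of order $\ell+1$ are bounded by

$$C(|x|+\eta)^{s-\ell-1}\le C\eta^{s-\beta}|x|^{\beta-\ell-1}.$$

As $-1<\beta-\ell-1\le0$, the integral of $|x|^{\beta-\ell-1}$ along a segment of length $r$ is at most $Cr^{\beta-\ell}$. This proves (13).

For $0<\delta\le1$, now put

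$$H=C_2\delta^{-(\beta-s)/(d+s)},\qquad\eta=\delta/H,\qquad f(x)=\frac{F_\eta(x/H)}{I_\eta H^d}.$$

Then $\eta\le1/C_2$, and (13) gives $[f]_\beta\le CH^{-d-s}\delta^{s-\beta}=CC_2^{-d-s}$. A sufficiently large fixed $C_2$ makes $\eta$ as small as required and puts $f$ in $\mathcal H(\beta,L)$.

For $h\ge C_1\delta$, (12) gives $|b(0,h)|\ge cH^{-d}\eta^s\ge c'\delta^\beta$. For $h<C_1\delta$, the ratio $h/H\le C_1\eta$ is small, so $\int K^2(u)F_\eta(hu/H)\,du\ge\frac14\int K^2$. Hence

$$n\,\mathrm{Var}[\hat f(0|h)]\ge c(\delta H)^{-d}-CH^{-2d}=(\delta H)^{-d}(c-C\eta^d)\ge c'\delta^{-q^*}.$$

Thus $R_n\ge c\min\{\delta^{2\beta},n^{-1}\delta^{-q^*}\}$. Take $\delta=n^{-1/(2\beta+q)}$ if $q>0$, and $\delta=1$ if $q=0$. ∎

**Proof of Theorem 4.5:** We construct a function $0\le w\le1$ that vanishes on a set of positive measure, yet has $K_h*w>0$ everywhere for every $h$. The density will be proportional to $1-w$.

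*Construction.* Let $0<\epsilon\le1/4$ and $1\le\Gamma\le\infty$. Set

$$\theta=\frac{\sqrt{1+\epsilon}+\sqrt{1-\epsilon}}2,\qquad\rho=\frac{1+\epsilon}{1-\epsilon},\qquad g_k(v)=\min(v,\,1-v,\,\Gamma\theta^k).$$

Note that $2\epsilon<1-\epsilon<\theta<1$ and $\rho<2$. The *cells of level* $k\in\mathbb Z$ are the intervals $[j4^{-k},(j+1)4^{-k})$.

Let $w_0$ equal $1-\epsilon$ on $[0,1)$ and $1$ elsewhere. Suppose $w_k$ is constant on each cell of level $k$, and consider a cell with value $v$. Put $e_L=1$ if its left neighbor has value at least $v$, and $e_L=-1$ otherwise. Define $e_R$ in the same way from the right neighbor. On the four quarters of the cell, from left to right, give $w_{k+1}$ the values

$$v+\epsilon g_k(v)\,e,\qquad e=e_L,\ -e_L,\ -e_R,\ e_R.$$

Then $0<w_k\le1$, with $w_k=1$ off $[0,1)$. On $[0,1)$ the sequence is a bounded martingale under Lebesgue measure. Put $w=\limsup w_k$. The averages of $w$ over cells of level $k$ are given by $w_k$. For $k<0$, define $w_k$ by these averages, which lie in $[1-\epsilon,1]$. The function $f=(1-w)/\epsilon$ is a density on $[0,1]$.

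*Adjacent cells.* We claim that the values $v\le v'$ on adjacent cells of level $k\ge0$ satisfy

$$v'/v\le\rho,\qquad v'-v\le\Gamma\theta^k.\tag{14}$$

This holds for $k=0$. Assume it at level $k$. Two quarters of the same cell have ratio at most $\rho$ and difference at most $2\epsilon\Gamma\theta^k\le\Gamma\theta^{k+1}$. Touching quarters of adjacent cells with $v=v'$ have equal values.

If $v<v'$, the touching quarters have values $v+\epsilon g_k(v)$ and $v'-\epsilon g_k(v')$. If their order is reversed, the ratio is again at most $\rho$ and the difference at most $2\epsilon\Gamma\theta^k$. Otherwise the ratio has not increased. Moreover, (14) and $\rho<2$ give $v'-v\le g_k(v)$, so the new difference is at most $(1-\epsilon)(v'-v)\le\Gamma\theta^{k+1}$. This proves (14).

The ratio bound also holds for $k<0$, and between any cell and its parent. Cells that are $j\ge1$ places apart have equal or adjacent ancestors $\lceil\log_4j\rceil$ levels higher. Hence, for an absolute constant $C$ and all $k\in\mathbb Z$,

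$$\left|\log\frac{w_k(y)}{w_k(x)}\right|\le C\epsilon\{1+\log(1+4^k|x-y|)\}.\tag{15}$$

*Sign of the bias.* Choose $\kappa\in(0,1]$ so small that $\underline K(u)=\inf_{|v-u|\le\kappa}K(v)$ has integral at least $3/4$. Given $h>0$, choose $k\in\mathbb Z$ with $\kappa h/4<4^{-k}\le\kappa h$. Since $w\ge0$, a comparison on each cell of level $k$ gives $K_h*w\ge\underline K_h*w_k$. By (15),

$$\frac{K_h*w(x)}{w_k(x)}\ge\frac34-\int|\underline K(u)|\left[e^{C\epsilon}(1+4|u|/\kappa)^{C\epsilon}-1\right]du.$$

By dominated convergence we can fix $\epsilon$, depending only on $K$, so that the right side is positive. Then $K_h*w(x)>0$ for all $x$ and $h$. Consequently,

$$b(x,h)=-\epsilon^{-1}K_h*w(x)<0\quad\text{for all }h>0\text{ whenever }w(x)=0.\tag{16}$$

*Probability of $\{w=0\}$.* Let $P$ and $\mathbb E$ refer to Lebesgue measure on $[0,1)$. Put $U_k=\min(w_k,1-w_k)$, and let $\tau$ be the first $k\ge0$ with $U_k>\Gamma\theta^k$. On a level $k$ cell where $\tau>k$, we have $U_{k+1}\le(1+\epsilon)U_k$ on two quarters and $U_{k+1}\le(1-\epsilon)U_k$ on the other two. By induction,

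$$\mathbb E\big[\sqrt{U_k};\ \tau\ge k\big]\le\theta^k.$$

Markov's inequality gives $P(\tau=k)\le\Gamma^{-1/2}\theta^{k/2}$. Fatou's lemma gives $w\in\{0,1\}$ almost everywhere on $\{\tau=\infty\}$. Therefore

$$P_f\{w(X_1)>0\}\le\frac{P(\tau<\infty)}\epsilon\le\frac{\Gamma^{-1/2}}{\epsilon(1-\sqrt\theta)},$$

which is less than $\delta$ for a large finite $\Gamma$.

For finite $\Gamma$, we have $\sup|w-w_k|\le\epsilon\Gamma\theta^k/(1-\theta)$ for $k\ge0$. Together with (14), this gives $|w(x)-w(y)|=O(\theta^k)$ whenever $|x-y|\le4^{-k}$. Thus $f\in\mathcal H(\alpha)$ with $\alpha=\log_4(1/\theta)$, which depends only on $K$. The first assertion now follows from (16).

For $\Gamma=\infty$, we have $w\in\{0,1\}$ almost everywhere. Then $f$ is the uniform density on $E=\{w=0\}$, and (16) gives the second assertion. ∎

## REFERENCES

Chacón, J.E., Montanero, J., and Nogales, A.G. (2007), "A Note on Kernel Density Estimation at a Parametric Rate," *Journal of Nonparametric Statistics*, **19**, 13-21.

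Cline, D.B.H. (1988), "Admissible Kernel Estimators of a Multivariate Density," *Annals of Statistics*, **16**, 1421-1427.

Devroye, L. and Lugosi, G. (2000), "Variable Kernel Estimates: On the Impossibility of Tuning the Parameters," in *High Dimensional Probability II*, Boston: Birkhäuser, 405-424.

Farrell, R.H. (1972), "On the Best Obtainable Asymptotic Rates of Convergence in Estimation of a Density Function at a Point," *Annals of Mathematical Statistics*, **43**, 170-180.

Hazelton, M.L. (1998), "Bias Annihilating Bandwidths for Kernel Density Estimation at a Point," *Statistics and Probability Letters*, **38**, 305-309.

Kahane, J.-P. (1969), "Trois Notes sur les Ensembles Parfaits Linéaires," *L'Enseignement Mathématique*, **15**, 185-192.

Poincaré, H. (1883), "Sur les Équations Algébriques," *Comptes Rendus de l'Académie des Sciences*, **97**, 1418-1419.

Pólya, G. and Szegő, G. (1976), *Problems and Theorems in Analysis II*, New York: Springer-Verlag.

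Sain, S.R. (2001), "Bias Reduction and Elimination with Kernel Estimators," *Communications in Statistics: Theory and Methods*, **30**, 1869-1888.

Sain, S.R. (2003), "A New Characterization and Estimation of the Zero-Bias Bandwidth," *Australian and New Zealand Journal of Statistics*, **45**, 29-42.

Sain, S.R. and Scott, D.W. (2002), "Zero-Bias Locally Adaptive Density Estimators," *Scandinavian Journal of Statistics*, **29**, 441-460.

Samko, S.G., Kilbas, A.A., and Marichev, O.I. (1993), *Fractional Integrals and Derivatives: Theory and Applications*, Yverdon: Gordon and Breach.

Schucany, W.R. and Sommers, J.P. (1977), "Improvement of Kernel Type Density Estimators," *Journal of the American Statistical Association*, **72**, 420-423.

Stone, C.J. (1980), "Optimal Rates of Convergence for Nonparametric Estimators," *Annals of Statistics*, **8**, 1348-1360.

Terrell, G.R. and Scott, D.W. (1992), "Variable Kernel Density Estimation," *Annals of Statistics*, **20**, 1236-1265.

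Wik, I. (1989), "On Muckenhoupt's Classes of Weight Functions," *Studia Mathematica*, **94**, 245-255.
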